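# Exact Limits of Resilient State Recovery with an Imperfect Support Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attack detector gives an observer an imperfect prior on the set of compromised sensors. We determine how good this prior must be for the $r$-th moment of the estimation error to decay exponentially to the noise level. Noise is bounded, the attacker is adaptive and may change sensors at every step, and the detector is memoryless given the attacker's choice. The prior matters only through one number per set of sensors, the value of a finite convex program. In terms of these numbers we give a necessary and sufficient condition for every Lipschitz nonlinear plant that is observable when the attack supports are known. A recursive observer with finite-dimensional memory succeeds whenever the condition holds. For linear plants no observability assumption is needed, and the condition is an eigenvector test. As an application, consider an unstable linear plant without eigenvalue cycles and a detector that flags sensors independently and better than chance. We find the exact number of scalar sensors needed against $k$ simultaneous attacks. It is $k+\Theta(\sqrt k)$, compared with more than $2k$ without a prior.

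## 1. Notation and Preliminaries

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $f^j$ for the $j$-th iterate of a map $f$. If $C$ has row blocks $C_1,\dots,C_m$ and $\xi\in\mathbb C^n$, then $\mathsf{supp}(C\xi)=\{i:C_i\xi\ne0\}$. The affinity of two distributions on a finite set is
$$\mathsf{aff}(P,Q)=\sum_\omega\sqrt{P(\omega)Q(\omega)}\in[0,1].$$
It equals $1$ only when $P=Q$. Three known facts are used.

1. **Data processing.** Applying the same map to two distributions cannot decrease their affinity. This follows from the Cauchy–Schwarz inequality.
2. **Minimax theorem** [20]. Let $\mathcal Q$ be a compact convex subset and $\mathcal G$ a convex subset of Euclidean spaces. If $J(Q,g)$ is continuous, concave in $Q$ and convex in $g$, then $\max_{Q\in\mathcal Q}\inf_{g\in\mathcal G}J=\inf_{g\in\mathcal G}\max_{Q\in\mathcal Q}J$.
3. **Zeros of recurrences** (Schmidt [21]). Consider a complex linear recurrence sequence of order at most $n$ that is not identically zero. Suppose its characteristic roots are nonzero and no ratio of two distinct roots is a root of unity. Then it has at most $Z(n)$ zeros, where $Z(n)<\infty$ depends only on $n$.

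## 2. Introduction

An adversary who controls some sensors of a cyber-physical system can make them report a false trajectory. Against $k$ compromised sensors, exact reconstruction requires the plant to remain observable after any $2k$ sensors are removed [2, 3, 4]. Bounded-error estimation requires the corresponding detectability condition [5]. In particular, most sensors must be safe.

Additional information can weaken this requirement. Examples are state priors [6], intermittent authentication [7] and the alarms of an attack detector [8, 9]. Zheng, Anubi and Dixon [1] use a detector's support estimate to weight an $\ell_1$ decoder. Under a restricted isometry assumption, with $k<m/3$ of the $m$ sensors attacked, their error bound improves when the detector's precision exceeds $50\%$. Their simulations indicate that even a majority of attacked sensors can be tolerated. They close by asking how many sensors are needed for a given detector and performance target. They also ask for a recursive algorithm and for a nonlinear theory.

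Counting the necessary sensors requires a condition that applies to all observers. Such conditions are known for packet losses, where the receiver knows which data are missing [10, 11]. More generally, Sahai and Mitter [12] showed that moment stabilization depends on whether decoding errors decay faster than the plant expands. Filtering with corruptions at random times is studied in [13]. Here, the corrupted sensors are unknown and adversarially chosen. The attacker can sustain several false trajectories forever, split them, and abandon those that the detector exposes. We are not aware of an earlier necessary and sufficient condition for this setting with an imperfect detector.

**Contributions.** We assign to each sensor set $D$ a *confusion coefficient* $\beta(D)\in[0,1]$, which depends on the detector and the attack budget but not on the plant. A plant is called $r$-resilient if some observer drives the $r$-th error moment exponentially to the noise level. For bounded noise and a memoryless detector, we prove the following.

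1. A Lipschitz plant that is observable under known supports is $r$-resilient if and only if, over some finite horizon, the confusion coefficients outweigh the $r$-th power of the expansion between any two trajectories (Theorem 5.1). The observer that achieves this is recursive.
2. An arbitrary linear plant is $r$-resilient if and only if it passes an eigenvector test (Theorem 5.3). When there are no eigenvalue cycles, the test reads
$$|\lambda|^r\,\beta(\mathsf{supp}(C\xi))<1\quad\text{whenever } A\xi=\lambda\xi,\ \xi\neq0,\ |\lambda|\ge1 .$$
3. Suppose attacked and safe sensors are flagged independently with probabilities $p$ and $q$, where $0<q<p<1$. For a linear plant without eigenvalue cycles we find the minimum number of scalar sensors (Theorem 6.3). If the spectral radius is $\varrho>1$, this number is
$$k+(1+o(1))\,\frac{\sqrt{2r\,p(1-p)\,k\log\varrho}}{p-q}\qquad(k\to\infty).$$

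The results also clarify the $50\%$ rule of [1]. It is exact when only the precision of the prior is guaranteed (Corollary 6.1). When detector errors are random, the critical precision depends on the plant and can be arbitrarily close to $100\%$ (Remark 6.4).

Several ingredients are borrowed. Affinity tests between convex sets of distributions go back to Le Cam and Birgé, and we use the convex programming form of [14]. The final selection rule is Birgé's [15]. Banks of subset estimators appear in [4, 5], and eigenvalue cycles in [11]. Our attack resembles symmetrization of arbitrarily varying channels [16], and our detectability notion is modeled on incremental detectability [17]. The main new step is a max–min recursion, in the spirit of [18], that carries pairwise evidence forward on a list of bounded size. It shows that an adaptive attacker with many false trajectories has the same threshold as a nonadaptive attacker with one.

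Section 3 introduces the model and the resilience properties. Section 4 constructs the attack. Section 5 gives the observer and the two characterizations. Section 6 applies them to concrete priors, and Section 7 concludes.

## 3. Model Development and Resilience Properties

### 3.1 System Model

Let $\mathcal X\subseteq\mathbb R^n$ be closed. Let $f:\mathcal X\to\mathcal X$ and $h_i:\mathcal X\to\mathbb R^{n_i}$, $i\in[m]$, be Lipschitz with a common constant $L\ge1$. The plant is
$$x_{t+1}=f(x_t)+w_t,\qquad y_{t,i}=h_i(x_t)+v_{t,i}+e_{t,i},\tag{1}$$
with $x_t\in\mathcal X$ for all $t\ge0$. For known $\bar x\in\mathcal X$ and $\delta,\varepsilon\ge0$,
$$\|x_0-\bar x\|\le\delta,\qquad\|w_t\|\le\varepsilon,\qquad\|v_{t,i}\|\le\varepsilon .$$

**Definition 3.1 (Prior model).** A prior model is a finite set $\mathcal M$ of attack modes. Each mode $\sigma$ has a support $\mathcal T_\sigma\subseteq[m]$ and a distribution $P_\sigma$ on a finite set $\mathcal F$ of detector outputs.

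At time $t$ the attacker chooses a mode $\sigma_t$ and an arbitrary injection with $e_{t,i}=0$ for $i\notin\mathcal T_{\sigma_t}$. The attacker also chooses $x_0$ and the noise, may randomize, and knows the model, the observer, the state and the entire past. The detector then outputs $F_t$, whose conditional distribution given everything so far is $P_{\sigma_t}$. Sensors outside $\mathcal T_{\sigma_t}$ are called *safe* at time $t$.

The model allows unequal sensors, correlated alarms and quantized scores. Different modes may share a support, which lets the attacker influence the detector. A compromised sensor may also report truthfully.

**Definition 3.2 (Resilience of order $r$).** An observer computes $\hat x_t$ as a measurable function of $(y_s,F_s)_{s<t}$. For $r>0$, the plant is *$r$-resilient* if there are $K<\infty$ and $\theta\in(0,1)$ such that, for every $(\bar x,\delta,\varepsilon)$, some observer satisfies
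$$\mathbb E\|\hat x_t-x_t\|^r\le K(\theta^t\delta^r+\varepsilon^r)\tag{2}$$
for all $t$ and all attackers.

Allowing $\hat x_t$ to use the data at time $t$ gives the same notion. Indeed, projecting such an estimate onto $\mathcal X$ and applying $f$ predicts $x_{t+1}$ with error at most $2L\|\hat x_t-x_t\|+\varepsilon$.

### 3.2 Confusion Coefficient and Prior-Aided Detectability

Suppose the sensors in $D$ can distinguish the true trajectory from a false one. The set $B\subseteq D$ of sensors that side with the false one must be compromised. Exchanging the two trajectories replaces $B$ by $D\setminus B$.

**Definition 3.3 (Confusion coefficient).** For $D\subseteq[m]$, let $\mathcal Q(D)$ be the set of distributions of $(B,F)$ obtained by choosing a random pair $(\sigma,B)$ with $B\subseteq D\cap\mathcal T_\sigma$ and then drawing $F\sim P_\sigma$. Put $\check Q(B,F)=Q(D\setminus B,F)$ and
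$$\beta(D)=\max_{Q\in\mathcal Q(D)}\mathsf{aff}(Q,\check Q).\tag{3}$$

This is the maximum of a concave function over a polytope.

**Lemma 3.4 (Properties of $\beta$).**

(a) If $D\subseteq\mathcal T_\sigma$ for some $\sigma$, then $\beta(D)=1$.

(b) If $D\subseteq D'$, then $\beta(D')\le\beta(D)$.

(c) For every $\zeta>0$ there is a real function $g_D$ with $g_D(D\setminus B,F)=-g_D(B,F)$ and
$$\sum_F P_\sigma(F)\,e^{-g_D(B,F)}\le\beta(D)+\zeta\quad\text{for all }\sigma\text{ and all }B\subseteq D\cap\mathcal T_\sigma.\tag{4}$$

*Proof.* For (a), use the mode $\sigma$ and let $B$ be $\emptyset$ or $D$ with equal probability. Then $Q=\check Q$.

For (b), the map $B\mapsto B\cap D$ sends $\mathcal Q(D')$ into $\mathcal Q(D)$ and commutes with complementation. Apply data processing.

For (c), take $g_\emptyset=0$. For $D\neq\emptyset$, let $J(Q,g)=\sum Qe^{-g}$, where $g$ ranges over the antisymmetric functions. The sum splits over the pairs $\{(B,F),(D\setminus B,F)\}$, and $\inf_s(ae^{-s}+a'e^{s})=2\sqrt{aa'}$ for $a,a'\ge0$. Hence $\inf_gJ(Q,g)=\mathsf{aff}(Q,\check Q)$. The minimax theorem gives $\inf_g\max_QJ=\beta(D)$, which implies (4). ∎

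For distinct $x,x'\in\mathcal X$ and $c\ge0$, define
$$D_j^c(x,x')=\{i:\|h_i(f^jx)-h_i(f^jx')\|>c\|x-x'\|\},\qquad \Lambda_N(x,x')=\frac{\|f^Nx-f^Nx'\|}{\|x-x'\|}.$$

**Definition 3.5 (Prior-aided detectability).** Let
$$\Theta_r(N,c)=\sup_{x\ne x'}\ \Lambda_N(x,x')^r\prod_{j=0}^{N-1}\beta\big(D_j^c(x,x')\big).\tag{5}$$
The plant has property $\mathsf{PAD}(r)$ if $\Theta_r(N,c)<1$ for some $N\ge1$ and $c>0$.

**Definition 3.6 (Observability under known supports).** The plant is *observable under known supports* if there are $N_0\geq1$ and $c_0>0$ with the following property. For all $x\ne x'$ and all modes $\sigma_0,\dots,\sigma_{N_0-1}$, some $j<N_0$ satisfies $D_j^{c_0}(x,x')\not\subseteq\mathcal T_{\sigma_j}$.

Definition 3.6 says that the state could be stably reconstructed from a finite window if the prior were perfect. It allows most sensors to be compromised.

**Lemma 3.7 (Amplification).** Suppose $\mathsf{PAD}(r)$ holds. For every $\eta\in(0,1)$ and every $N_0$ there are $N\ge N_0$ and $c\in(0,1]$ with $\Theta_r(N,c)\le\eta$.

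*Proof.* Let $\theta_1=\Theta_r(N_1,c_1)<1$. Choose $l$ with $\theta_1^l\le\eta$ and $N=lN_1\ge N_0$. Put $\omega=\eta^{1/r}L^{-N}$ and $c=\min(1,\omega c_1)$. For $x\ne x'$, let $d_s=\|f^{sN_1}x-f^{sN_1}x'\|$.

If $d_s<\omega d_0$ for some $s<l$, then $\Lambda_N(x,x')^r\le(L^N\omega)^r=\eta$. Otherwise
$$D^c_{sN_1+j}(x,x')\supseteq D^{c_1}_j(f^{sN_1}x,f^{sN_1}x')\qquad(s<l,\ j<N_1).$$
By Lemma 3.4(b), the expression in (5) then splits into $l$ factors, each at most $\theta_1$. ∎

## 4. Vulnerability Analysis

In this section we construct an attack that works against every observer. It imitates a single alternative trajectory and ignores past detector outputs.

**Theorem 4.1 (Mirror attack).** There is a constant $\kappa$, depending only on the prior model, with the following property. Let $x=\bar x$, $0<\|x-x'\|\le\delta$, and $0\le c\|x-x'\|\le\varepsilon$. Let $D_j\supseteq D_j^c(x,x')$ for $j<N$. Then for every observer there is an attacker such that
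$$\Pr\Big\{\|\hat x_N-x_N\|\ge\tfrac12\|f^Nx-f^Nx'\|\Big\}\ge\tfrac12\,e^{-\kappa\sqrt N}\prod_{j<N}\beta(D_j).\tag{6}$$

*Proof.* We may assume every $\beta(D_j)$ is positive. Fix a maximizer in (3) for each set $D$, and let $Q_j$ be the one for $D_j$. Independently at each time $j$, the attacker draws a pair $(\sigma,B)$ that generates $Q_j$. Consider two scenarios without process noise.

- In the first, $x_j=f^jx$. Sensors in $B$ report $h_i(f^jx')$, and all others report $h_i(f^jx)$.
- In the second, $x_j=f^jx'$. Sensors in $D_j\setminus B$ report $h_i(f^jx')$, and all others report $h_i(f^jx)$.

In both scenarios the injection is supported on $B\subseteq\mathcal T_\sigma$. In the second, the discrepancy outside $D_j$ is at most $c\|x-x'\|\le\varepsilon$ and is assigned to measurement noise. Both scenarios are therefore admissible.

Let $B'=B$ in the first scenario and $B'=D_j\setminus B$ in the second. The data at time $j$ are the same function of $(B',F_j)$ in both. This pair has distribution $Q_j$ in the first scenario and $\check Q_j$ in the second.

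Any value of $\hat x_N$ produces the event in (6) in at least one scenario. The two probabilities thus sum to at least
$$\sum\min\Big(\prod_jQ_j,\prod_j\check Q_j\Big)=\Big(\prod_j\beta(D_j)\Big)\,\mathbb E\exp\Big(-\Big|\sum_jX_j\Big|\Big).$$
Here $X_j=\frac12\log(Q_j/\check Q_j)$, evaluated independently under the distribution $\sqrt{Q_j\check Q_j}/\beta(D_j)$.

Complementation preserves this distribution and changes the sign of $X_j$, so $\mathbb EX_j=0$. There are finitely many possible values, so $|X_j|\le\kappa$ for some constant $\kappa$. Hence $\mathbb E|\sum_jX_j|\le\kappa\sqrt N$, and Jensen's inequality gives (6). ∎

**Corollary 4.2 (Necessity).** Every $r$-resilient plant has property $\mathsf{PAD}(r)$.

*Proof.* Suppose $\mathsf{PAD}(r)$ fails. For each $N$, take $c=e^{-N}$ and a pair $x\ne x'$ for which the expression in (5) is at least $\frac12$. Set $\bar x=x$, $\delta=\|x-x'\|$ and $\varepsilon=c\delta$. Then (2) and (6) give
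$$2^{-r-2}e^{-\kappa\sqrt N}\le K(\theta^N+e^{-rN}),$$
which is false for large $N$. ∎

## 5. Resilient State Recovery

### 5.1 Recursive Recovery for Lipschitz Plants

Assume $\mathsf{PAD}(r)$ and observability under known supports, with constants $N_0,c_0$. Put $M=|\mathcal M|^{N_0}$. This number will bound the size of a list of candidate states. It is essential that $M$ is fixed before the block length $N$ is chosen.

By Lemma 3.7, choose $N\ge N_0$ and $c\in(0,1]$ with $\Theta_r(N,c)\le2^{-r-2}/M$. Since $\Lambda_N\le L^N$ and $\beta\le1$, a sufficiently small $\zeta>0$ gives
$$\Lambda_N(x,x')^r\prod_{j<N}\big(\beta(D_j^c(x,x'))+\zeta\big)\le\frac{2^{-r-1}}M\qquad\text{for all }x\ne x'.\tag{7}$$
Fix the functions $g_D$ of Lemma 3.4(c) for this $\zeta$, and set
$$a_0=N_0L^{N_0},\quad a_1=a_0\Big(1+\frac{2L^{N_0}}{c_0}\Big),\quad a_2=a_1+L^N(a_1+N),\quad \Gamma=\frac{4a_2L^N}{c}.$$

For use in Section 5.2, we allow the larger noise bound $\varepsilon+\delta\vartheta^t$ at time $t$, where $\vartheta\in(0,1)$ is fixed. Block $b$ consists of the times $bN,\dots,(b+1)N-1$. Put
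$$\epsilon_0=\varepsilon+\delta,\qquad\epsilon_{b+1}=\varepsilon+\delta\vartheta^{bN}.$$
The noise in block $b$ is then at most $\epsilon_{b+1}\le\epsilon_b$.

The observer stores a list $\mathcal Z_b$ of candidates for $x_{bN}$ and a score $S_b(z,z')$ for each ordered pair. Initially $\mathcal Z_0=\{\bar x\}$ and $S_0=0$. After block $b$ it performs four steps.

1. **Candidates.** Let $t_0=(b+1)N-N_0$. For each mode sequence $(\tau_0,\dots,\tau_{N_0-1})$, look for $u\in\mathcal X$ with
$$\|y_{t_0+j,i}-h_i(f^ju)\|\le a_0\epsilon_{b+1}\qquad(j<N_0,\ i\notin\mathcal T_{\tau_j}).$$
The solution set is compact by Definition 3.6. If it is nonempty, take its lexicographically least point $u$ and form the candidate $f^{N_0}u$.

2. **Parents.** Call $\bar z\in\mathcal Z_b$ a parent of a candidate $z$ if $\|z-f^N\bar z\|\le a_2\epsilon_b$. The candidates that have a parent form $\mathcal Z_{b+1}$.

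3. **Votes.** For distinct $\bar z,\bar z'\in\mathcal Z_b$, let $D_j=D_j^c(\bar z,\bar z')$. Let $B_j$ consist of the $i\in D_j$ for which $y_{bN+j,i}$ is closer to $h_i(f^j\bar z')$ than to $h_i(f^j\bar z)$. Ties go to the lexicographically larger prediction. Put
$$G_b(\bar z,\bar z')=\sum_{j<N}g_{D_j}(B_j,F_{bN+j}).$$

4. **Scores.** For $z,z'\in\mathcal Z_{b+1}$, put $S_{b+1}(z,z')=0$ if $\|z-z'\|\le\Gamma\epsilon_b$. Otherwise put
$$S_{b+1}(z,z')=\max_{\bar z\text{ parent of }z}\ \ \min_{\bar z'\text{ parent of }z'}\big[S_b(\bar z,\bar z')+G_b(\bar z,\bar z')\big].\tag{8}$$

Since $\Gamma\ge4a_2$, any parents that occur in (8) satisfy
$$\|f^N\bar z-f^N\bar z'\|\ge\|z-z'\|-2a_2\epsilon_b\ge\tfrac12\|z-z'\|.\tag{9}$$
In particular they are distinct, so (8) is well defined.

To produce an estimate, define
$$R_b(z)=\max\{\|z-z'\|:z'\in\mathcal Z_b,\ S_b(z,z')\le0\}.$$
Let $\hat z_b$ minimize $R_b$, with ties broken lexicographically. Output $\hat x_{bN+j}=f^j\hat z_b$ for $0\le j<N$.

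**Theorem 5.1 (Exact condition for resilient recovery).** Suppose the plant (1) is observable under known supports, and let $r>0$. The plant is $r$-resilient if and only if it has property $\mathsf{PAD}(r)$. In that case the observer above satisfies (2), even under the noise bound $\varepsilon+\delta\vartheta^t$, with constants that may depend on $\vartheta$.

*Proof.* Necessity is Corollary 4.2. We prove sufficiency in four parts.

*The list tracks the state.* If the noise after time $s$ is at most $\epsilon$, the Lipschitz bounds give
$$\|x_{s+j}-f^jx_s\|\le jL^{j-1}\epsilon,\qquad\|y_{s+j,i}-h_i(f^jx_s)\|\le(j+1)L^j\epsilon\quad\text{for safe }i.\tag{10}$$
Thus $u=x_{t_0}$ is feasible in Step 1 for the actual mode sequence. By Definition 3.6, every feasible $u$ for that sequence satisfies $c_0\|u-x_{t_0}\|\le2a_0\epsilon_{b+1}$.

Let $z^*_{b+1}$ be the resulting candidate, and let $z_0^*=\bar x$. By (10),
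$$\|z_b^*-x_{bN}\|\le a_1\epsilon_b\quad\text{for all }b.\tag{11}$$
It follows that $\|z^*_{b+1}-f^Nz_b^*\|\le(a_1+NL^N+L^Na_1)\epsilon_b=a_2\epsilon_b$. By induction, $z_b^*\in\mathcal Z_b$, and $z_b^*$ is a parent of $z_{b+1}^*$.

*A potential bounds the error.* We claim that
$$S_b(z,z')+S_b(z',z)\le0.\tag{12}$$
This holds initially and for scores set to zero. In the remaining case, let $\bar z$ attain the maximum in (8) for $(z,z')$, and let $\bar z'$ attain it for $(z',z)$. Use each as the competitor in the other's minimum. Exchanging the arguments of $G_b$ complements every $B_j$, so the two $G_b$ terms cancel. Hence
$$S_{b+1}(z,z')+S_{b+1}(z',z)\le S_b(\bar z,\bar z')+S_b(\bar z',\bar z),$$
and (12) follows by induction.

By (12), one of the two scores of any pair is nonpositive. Therefore
$$\|\hat z_b-z_b^*\|\le\max\{R_b(\hat z_b),R_b(z_b^*)\}=R_b(z_b^*).$$
Define
$$V_b=\max_{z\in\mathcal Z_b}\|z-z_b^*\|^r\,e^{-S_b(z_b^*,z)}.$$
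Then $R_b(z_b^*)^r\le V_b$. Together with (10) and (11), this gives
$$\|\hat x_t-x_t\|\le L^NV_b^{1/r}+a_2\epsilon_b\quad\text{for }t\text{ in block }b.\tag{13}$$

*Distant candidates lose votes.* Let $\mathcal H_b$ be the full history before the attacker's choice at time $bN$, including past modes. It determines $\mathcal Z_b$, $S_b$ and $z_b^*$. Call $\bar z\in\mathcal Z_b$ *distant* if $\|\bar z-z_b^*\|>2a_2\epsilon_b/c$, and consider the votes for the pair $(z_b^*,\bar z)$.

By (10) and (11), a safe reading is within $L^N(N+a_1)\epsilon_b\le a_2\epsilon_b$ of the prediction from $z_b^*$. If $\bar z$ is distant, the two predictions differ by more than $2a_2\epsilon_b$ on $D_j$. Thus no safe sensor belongs to $B_j$, that is,
$$B_j\subseteq D_j\cap\mathcal T_{\sigma_{bN+j}}.$$

The sets $D_j$ are determined by $\mathcal H_b$, and $B_j$ is determined before $F_{bN+j}$ is drawn. We may therefore apply (4) conditionally at each time of the block. With (7), this gives
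$$\mathbb E\big[\Lambda_N(z_b^*,\bar z)^r\,e^{-G_b(z_b^*,\bar z)}\,\big|\,\mathcal H_b\big]\le2^{-r-1}/M\quad\text{for distant }\bar z.\tag{14}$$

*The potential contracts.* Let $z\in\mathcal Z_{b+1}$. If $\|z-z_{b+1}^*\|\le\Gamma\epsilon_b$, its contribution to $V_{b+1}$ is at most $(\Gamma\epsilon_b)^r$.

Otherwise, use the parent $z_b^*$ in the maximum in (8). Some parent $\bar z$ of $z$ then satisfies
$$S_{b+1}(z_{b+1}^*,z)\ge S_b(z_b^*,\bar z)+G_b(z_b^*,\bar z).$$
By (9), $\|z-z_{b+1}^*\|\le2\Lambda_N(z_b^*,\bar z)\|\bar z-z_b^*\|$. In particular $\|\bar z-z_b^*\|>\Gamma\epsilon_b/(2L^N)$, so $\bar z$ is distant. We conclude that
$$V_{b+1}\le(\Gamma\epsilon_b)^r+2^rV_b\sum_{\bar z\text{ distant}}\Lambda_N(z_b^*,\bar z)^r\,e^{-G_b(z_b^*,\bar z)}.$$
The sum has at most $M$ terms, so (14) yields
$$\mathbb EV_{b+1}\le\tfrac12\mathbb EV_b+(\Gamma\epsilon_b)^r.$$
We have $V_0=0$ and $\epsilon_b^r\le2^r(\varepsilon^r+\delta^r\vartheta^{r(b-1)N})$. Solving the recursion and substituting into (13) proves (2). ∎

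Besides the current tolerances, the observer stores at most $M$ states, $M^2$ scores and one block of data. None of these sizes depends on $t$, $\delta$ or $\varepsilon$.

**Corollary 5.2 (Replicated state sensors).** Suppose $\|h_i(x)-h_i(x')\|\ge c_1\|x-x'\|$ for all $i,x,x'$, with $c_1>0$. Suppose also that no support equals $[m]$. Let $\Lambda=\lim_N\operatorname{Lip}(f^N)^{1/N}$. Then the plant is $r$-resilient if and only if $\Lambda^r\beta([m])<1$.

*Proof.* Definition 3.6 holds with $N_0=1$ and $c_0=c_1/2$. If some $D_j^c(x,x')\ne[m]$ with $j<N$, then $\Lambda_N(x,x')\le L^Nc/c_1$. Writing $\pi_N=\operatorname{Lip}(f^N)^r\beta([m])^N$, we obtain
$$\pi_N\le\Theta_r(N,c)\le\max\{\pi_N,(L^Nc/c_1)^r\}.$$
So $\mathsf{PAD}(r)$ holds exactly when some $\pi_N<1$. By submultiplicativity, this is equivalent to $\Lambda^r\beta([m])<1$. ∎

### 5.2 Resilient Recovery for Linear Plants

Let $\mathcal X=\mathbb R^n$, $f(x)=Ax$ and $h_i(x)=C_ix$. Consider the ratios of eigenvalues of $A$ that have modulus at least one. Let $\nu$ be the least common multiple of the orders of those ratios that are roots of unity. When $\nu=1$ we say that $A$ has *no eigenvalue cycles*. Define
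$$\Phi_r=\max\Big\{|\mu|^r\prod_{j=0}^{\nu-1}\beta\big(\mathsf{supp}(CA^j\xi)\big):\ A^\nu\xi=\mu\xi,\ \xi\in\mathbb C^n\setminus\{0\},\ |\mu|\ge1\Big\}.\tag{15}$$
Only finitely many values occur. If all eigenvalues of $A$ have modulus less than one, put $\nu=1$ and $\Phi_r=0$.

**Theorem 5.3 (Eigenvector test).** For every pair $(A,C)$, every prior model and every $r>0$, the plant is $r$-resilient if and only if $\Phi_r<1$. If $\Phi_r>1$ and $\delta>0$, the worst-case $r$-th error moment of every observer grows exponentially along the multiples of $\nu$, even when $\varepsilon=0$.

*Proof.* Suppose first that $\Phi_r\ge1$, attained at $(\mu,\xi)$ with $\|\xi\|=1$. For $N=l\nu$, choose $\Delta\in\{\operatorname{Re}\xi,\operatorname{Im}\xi\}$ with $\|A^N\Delta\|\ge|\mu|^l/\sqrt2$. The sets $D_j=\mathsf{supp}(CA^j\xi)$ have period $\nu$ and contain $\mathsf{supp}(CA^j\Delta)$. Theorem 4.1, with $x'=\bar x+\delta\Delta$ and $c=0$, gives an attacker for which
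$$\mathbb E\|\hat x_N-x_N\|^r\ge\tfrac12(\delta/\sqrt8)^r\,e^{-\kappa\sqrt N}\,\Phi_r^{\,l}.$$
This contradicts (2) at $\varepsilon=0$. It also proves the last assertion.

Now suppose $\Phi_r<1$. Split the state into its strictly stable part and the remaining part. The open-loop prediction of the stable part has error $O(\varepsilon+\delta\vartheta^t)$ for some $\vartheta\in(0,1)$. After subtracting this prediction from the outputs, its error acts as measurement noise of the kind allowed in Theorem 5.1, with $\delta$ and $\varepsilon$ multiplied by a constant. We may therefore assume that every eigenvalue has modulus at least one. It remains to verify Definitions 3.5 and 3.6.

Fix a real unit vector $\Delta$. Let $\chi$ be the monic polynomial of least degree with $\chi(A^\nu)\Delta=0$. Let $\mu$ be a root of $\chi$ of largest modulus, and write $\chi(s)=(s-\mu)\chi_1(s)$. Then $\xi=\chi_1(A^\nu)\Delta$ is an eigenvector of $A^\nu$ with eigenvalue $\mu$. By the Jordan form,
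$$\|A^{l\nu}\Delta\|\le K_1l^n|\mu|^l\qquad(l\ge1),$$
where $K_1$ depends only on $A$.

Let $j<\nu$ and $i\in\mathsf{supp}(CA^j\xi)$. Choose a row $\gamma$ of $C_i$ with $\gamma A^j\xi\ne0$. The sequence $l\mapsto\gamma A^{j+l\nu}\Delta$ is not identically zero, because $\gamma A^j\xi$ is a linear combination of its terms. By the choice of $\nu$, no ratio of distinct eigenvalues of $A^\nu$ is a root of unity. Schmidt's theorem therefore bounds the number of zeros of the sequence by $Z(n)$. Consequently,
$$\mathsf{supp}(CA^t\Delta)\supseteq\mathsf{supp}(CA^t\xi)\tag{16}$$
for all but at most $n_0=m\nu Z(n)$ times $t\ge0$.

Take $l>n_0$ and $N=l\nu$. At least $l-n_0$ of the first $l$ periods contain no exception to (16). Lemma 3.4(b) gives
$$\|A^N\Delta\|^r\prod_{t<N}\beta\big(\mathsf{supp}(CA^t\Delta)\big)\le K_1^r\,l^{nr}\,\|A\|^{\nu rn_0}\,\Phi_r^{\,l-n_0}.$$
The right side does not depend on $\Delta$. Fix $l$ so that it is at most $\frac12$.

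Since $|\mu|\ge1$ and $\Phi_r<1$, some factor $\beta(\mathsf{supp}(CA^j\xi))$ is below one. By Lemma 3.4(a) and (16), there is a time $t<N$ at which $\mathsf{supp}(CA^t\Delta)$ lies in no support $\mathcal T_\sigma$.

Finally, each $\Delta$ has a neighborhood in the unit sphere and a constant $c>0$ such that every $\Delta'$ in that neighborhood satisfies
$$D_t^c(0,\Delta')\supseteq\mathsf{supp}(CA^t\Delta)\quad(t<N),\qquad\|A^N\Delta'\|^r\le\tfrac32\|A^N\Delta\|^r.$$
Take a finite subcover and the smallest of its constants $c$. By linearity, $\Theta_r(N,c)\le\frac34$, and Definition 3.6 holds with $(N_0,c_0)=(N,c)$. Theorem 5.1 completes the proof. ∎

**Remark 5.4.** Let the supports be all sets of size at most $k$. With an uninformative detector, $\beta(D)$ is $1$ for $|D|\le2k$ and $0$ otherwise. With a perfect detector, the same holds with $k$ in place of $2k$. For $\nu=1$, Theorem 5.3 therefore has $2k$-sparse detectability and $k$-sparse detectability as its two extreme cases.

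**Remark 5.5.** A fixed window cannot replace the recursion. Suppose some eigenpair in (15) has $|\mu|>1$ and a positive product of confusion coefficients. For an estimator that uses only the last $T$ samples, only $T$ factors remain in the proof of Theorem 4.1. Its error probability stays above a positive constant while the two trajectories separate exponentially. All its worst-case error moments are then unbounded, even if $\Phi_r<1$. This applies to the weighted $\ell_1$ decoder for every choice of weights and fixed horizon.

## 6. Application to Precision and Sensor Requirements

### 6.1 Priors with Guaranteed Precision

The analysis in [1] fixes only the size and the precision of the support estimate. In our model, the modes are then all pairs $(\mathcal T,\hat{\mathcal T})$ with
$$|\mathcal T|=k,\qquad|\hat{\mathcal T}|=\ell,\qquad|\mathcal T\cap\hat{\mathcal T}|=s=\mathsf{PPV}\cdot\ell,$$
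and the detector outputs $\hat{\mathcal T}$.

**Corollary 6.1 (The $50\%$ rule).** Suppose $m\ge\ell+2(k-s)$. With this prior, a linear plant is $r$-resilient if and only if every eigenvector $\xi$ in (15) satisfies
$$\max_{j<\nu}|\mathsf{supp}(CA^j\xi)|>2k-\ell\max(0,\,2\,\mathsf{PPV}-1).$$

*Proof.* A term of $\mathsf{aff}(Q,\check Q)$ can be positive only if $D\subseteq\mathcal T\cup\mathcal T'$ for two modes with the same $\hat{\mathcal T}$. In that case, take $B=D\cap\mathcal T$ and $B=D\setminus\mathcal T$ with equal probability, using the respective modes. This gives $\beta(D)=1$.

Such a union has at most $\min(2s,\ell)$ elements inside $\hat{\mathcal T}$ and at most $2(k-s)$ outside, and both bounds are attained together. By symmetry, $\beta(D)=1$ for $|D|\le2k-\max(0,2s-\ell)$, and $\beta(D)=0$ otherwise. Apply Theorem 5.3. ∎

Such a prior thus lowers the requirement of $2k$ exactly when $\mathsf{PPV}>\frac12$.

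### 6.2 Priors with Independent Errors

Now let the modes be all sets $\mathcal T$ with $|\mathcal T|\le k$. The detector flags sensors independently, with probability $p$ on $\mathcal T$ and $q$ elsewhere, where $0<q<p<1$. The agreement model simulated in [1] corresponds to $q=1-p$. By symmetry, $\beta(D)=\beta_d$ depends on $D$ only through $d=|D|$. For $a\ge u$, put
$$\phi_u(a)=\mathsf{aff}\big(\mathrm{Bin}(a,p),\ \mathrm{Bin}(a-u,p)*\mathrm{Bin}(u,q)\big),$$
where $*$ denotes convolution.

**Lemma 6.2 (Confusion coefficient for independent flags).** We have $\beta_d=1$ for $d\le k$ and $\beta_d=0$ for $d>2k$. For $d=k+u$ with $1\le u\le k$,
$$\beta_d=\max_{u\le a\le k}\phi_u(a)\,\phi_u(d-a)\ \le\ \exp\!\Big(-\frac{2u^2(p-q)^2}{d}\Big).\tag{17}$$
In particular, $\beta_d$ does not depend on $m$. If $k\to\infty$ and $u/\sqrt k\to s\in(0,\infty)$, then
$$\beta_{k+u}\to e^{-s^2I/2},\qquad I=\frac{(p-q)^2}{p(1-p)}.\tag{18}$$

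*Proof.* The case $d\le k$ is Lemma 3.4(a). A term in (3) vanishes unless both $B$ and $D\setminus B$ have size at most $k$. This settles $d>2k$, and in the remaining case it restricts the sum to $u\le|B|\le k$.

Let $P_0$ be the flag distribution with rate $p$ on $D$ and rate $q$ elsewhere. For $E\subseteq D$ with $|E|\ge u$, define
$$W_E(F)=\binom{|E|}{u}^{-1}\sum_{U\subseteq E,\,|U|=u}\ \prod_{i\in U}\Big(\frac qp\Big)^{F_i}\Big(\frac{1-q}{1-p}\Big)^{1-F_i}.$$
This is the likelihood ratio, relative to $P_0$, when a uniformly random $u$-subset of $E$ is made safe. It depends only on the number of flags in $E$, so $\mathbb E_0\sqrt{W_E}=\phi_u(|E|)$.

For the lower bound, partition $D$ into sets $E_1,E_2$ of sizes $a$ and $d-a$. Choose $B$ uniformly from $\{E_1,E_2\}$. Take $\mathcal T=D\setminus U$, where $U$ is a uniform $u$-subset of $D\setminus B$. Then $Q(B,F)=\frac12P_0(F)W_{D\setminus B}(F)$ for these two sets $B$, and
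$$\mathsf{aff}(Q,\check Q)=\mathbb E_0\sqrt{W_{E_1}W_{E_2}}=\phi_u(a)\phi_u(d-a).$$

For the upper bound, the arithmetic–geometric mean inequality on complementary terms gives
$$\mathsf{aff}(Q,\check Q)\le\sum_{u\le|B|\le k}\sum_FQ(B,F)\sqrt{W_B(F)/W_{D\setminus B}(F)}.$$
The right side is linear in $Q$, so it suffices to consider a fixed pair $B\subseteq\mathcal T$. Then $W_B$ and $W_{D\setminus B}$ are independent, and $\mathbb E\sqrt{W_B}=\phi_u(|B|)$.

The set $D\setminus B$ contains at least $u$ safe sensors, and $W_{D\setminus B}^{-1/2}$ increases in each flag. Its expectation is therefore largest when exactly $u$ are safe. By symmetry, that expectation is $\mathbb E_0[W_{D\setminus B}W_{D\setminus B}^{-1/2}]=\phi_u(d-|B|)$. This proves the equality in (17).

Let $Y$ and $Y'$ have the two distributions that define $\phi_u(a)$. The Cauchy–Schwarz inequality and Hoeffding's lemma give, for $t>0$,
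$$\phi_u(a)\le\big(\mathbb Ee^{-tY}\,\mathbb Ee^{tY'}\big)^{1/2}\le\exp\big(-tu(p-q)/2+t^2a/8\big).$$
Take $t=2u(p-q)/a$ and use $\frac1a+\frac1{d-a}\ge\frac4d$ to obtain the inequality in (17).

For (18), suppose $a/k\to\alpha>0$. By the local de Moivre–Laplace theorem and Scheffé's lemma, standardized binomial histograms converge in $L^1$ to the normal density. The summand $\mathrm{Bin}(u,q)$ equals $uq+o(\sqrt k)$ in probability, so in the limit it only shifts the histogram. The two limiting normal densities have unit variance and means $s\sqrt{I/\alpha}$ apart. Since affinity is continuous in $L^1$,
$$\phi_u(a)\to e^{-s^2I/(8\alpha)}.$$
If instead $a/k\to0$, the means of $Y$ and $Y'$ differ by $u(p-q)\gg\sqrt a$, and Chebyshev's inequality gives $\phi_u(a)\to0$.

Along any subsequence with $a/k\to\alpha$, the product in (17) thus tends to $\exp(-s^2I/(8\alpha(1-\alpha)))$, read as $0$ for $\alpha\in\{0,1\}$. The largest limit occurs at $\alpha=\frac12$, which proves (18). ∎

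The extremal attack has a simple form. The attacker keeps some compromised sensors truthful, so that their alarms hide the safe sensors among them.

**Theorem 6.3 (Minimum number of sensors).** Consider the prior with independent flags. Suppose $A$ has spectral radius $\varrho\ge1$ and no eigenvalue cycles. Let $g_\lambda$ be the geometric multiplicity of an eigenvalue $\lambda$, and let
$$d_\lambda=\min\{d:|\lambda|^r\beta_d<1\}.$$
The least $m$ for which some $C\in\mathbb R^{m\times n}$, with one sensor per row, makes the plant $r$-resilient is
$$m^*=\max_{|\lambda|\ge1}\,(d_\lambda+g_\lambda-1).\tag{19}$$
Almost every $C$ with $m^*$ rows has this property. If $\varrho>1$ and $A,p,q,r$ are fixed, then
$$m^*=k+(1+o(1))\sqrt{\frac{2rk\log\varrho}{I}}\qquad(k\to\infty).\tag{20}$$

*Proof.* By Theorem 5.3 and monotonicity of $\beta_d$, resilience holds exactly when $|\mathsf{supp}(C\xi)|\ge d_\lambda$ for every eigenvector $\xi$ with $|\lambda|\ge1$.

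Any $g_\lambda-1$ or fewer rows of $C$ annihilate some eigenvector for $\lambda$. Hence $m\ge d_\lambda+g_\lambda-1$ is necessary.

Conversely, let the columns of $X_\lambda$ be a basis of the eigenspace. Every $g_\lambda\times g_\lambda$ minor of $CX_\lambda$ is a nonzero polynomial in the entries of $C$. For almost every real $C$ none of these minors vanishes, and then no eigenvector is annihilated by $g_\lambda$ rows. This proves (19).

Finally, $d_\lambda$ is nondecreasing in $|\lambda|$ and $g_\lambda\le n$. Applying (18) with $s$ just below and just above $\sqrt{2r\log\varrho/I}$ gives (20). ∎

**Remark 6.4.** Consider the scalar plant $x_{t+1}=\lambda x_t+w_t$ with $\lambda\ge1$, where every sensor reads $x_t$, and take $r=2$.

With $m=2$, $k=1$ and $q=1-p$, formula (17) gives $\beta_2=4p(1-p)$. When one sensor is attacked, $p$ is the long-run precision of the detector. The plant is resilient exactly when
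$$p>\tfrac12\big(1+\sqrt{1-\lambda^{-2}}\big).$$
The critical precision is $50\%$ at $\lambda=1$, is $80\%$ at $\lambda=1.25$, and tends to $100\%$ as $\lambda$ grows.

With $\lambda=1.1$, $p=0.8$, $q=0.2$ and $k=100$, the inequality in (17) shows that $106$ sensors suffice. Without a prior, $201$ are necessary.

## 7. Conclusion

For bounded noise and memoryless detectors, the confusion coefficients determine exactly when a support prior makes resilient recovery possible. The characterization covers all linear plants, and all Lipschitz plants that are observable under known supports. It includes the boundary case, and a recursive observer succeeds whenever any observer does. For independent flags and linear plants without eigenvalue cycles, it gives the exact number of scalar sensors. When the plant is unstable and $k$ is large, the relevant measure of detector quality is $(p-q)^2/(p(1-p))$.

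Several questions remain. The observer's work per block does not grow with time, but its list can be exponentially large in the number of sensors. Secure reconstruction is NP-hard in general [19], so it would be useful to identify plants for which the threshold can be reached efficiently. For nonlinear plants, we do not know whether $\mathsf{PAD}(r)$ suffices without the observability assumption. Unbounded noise and detectors with memory are not treated here.
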